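# The Price of Subgroups in PAC-Bayesian Bounds on Constrained $f$-Entropic Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Atbir et al. (2026) bound the generalization gap of a constrained $f$-entropic risk over $n$ subgroups by roughly $\sqrt{nK/(\alpha m)}$. Here $m$ is the sample size, $K$ the PAC-Bayesian complexity and $\alpha$ the risk level. We determine the true dependence on $n$. For a single hypothesis, the factor $n$ can be removed: the general PAC-Bayesian theorem holds with the binomial moment of an ordinary sample of size $\lfloor\alpha m\rfloor$, and this size is optimal. For the randomized predictor, the dependence is not monotone. With subgroups of equal size and a fixed nondegenerate risk measure, the optimal rate for $1\le K\le m$ is
$$\sqrt{K/m}+\min\big\{\sqrt{n/m},\ \sqrt{K/n}\big\}.$$
For the CVaR, the best bound that does not involve $n$ has order $\big(K\ln(1/\alpha)/(\alpha m)\big)^{1/4}$. We also give a formula for the optimal rate of every $f$-entropic risk measure, up to a factor $\ln^3 n$.

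## 1 INTRODUCTION

Let $D$ be an unknown distribution on $\mathcal X\times\mathcal Y$, let $\mathcal H$ be a set of predictors, and let $\ell$ be a loss with values in $[0,1]$. Suppose that $\mathcal X\times\mathcal Y$ is partitioned into $n$ subgroups, and that the learning set $\mathcal S$ contains a subsample $\mathcal S_a$ of $m_a\ge1$ examples from subgroup $a$. The true and empirical risks of $h$ on this subgroup are
$$L_a(h)=\mathbb E_{(\mathbf x,y)\sim D_{|a}}\,\ell(y,h(\mathbf x)),\qquad \hat L_a(h)=\frac1{m_a}\sum_{(\mathbf x,y)\in\mathcal S_a}\ell(y,h(\mathbf x)).$$
To protect the subgroups on which $h$ does badly, one lets an adversary choose their weights from a set $E$ of distributions:
$$\mathcal R(h)=\sup_{\rho\in E}\sum_a\rho_aL_a(h),\qquad \widehat{\mathcal R}_{\mathcal S}(h)=\sup_{\rho\in E}\sum_a\rho_a\hat L_a(h).$$
The risks $\mathcal R(Q)$ and $\widehat{\mathcal R}_{\mathcal S}(Q)$ of a randomized predictor $Q$ are obtained by averaging over $h\sim Q$ inside the supremum.

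The main theorem of Atbir et al. (2026) gives PAC-Bayesian bounds for such risks. Its proof treats the subgroups one at a time, so the complexity $K$ of the posterior is paid $n$ times. We determine how much of this cost is necessary. For subgroups of equal size, and with logarithms omitted, the upper bounds compare as follows.

| Gap | Atbir et al. (2026) | This paper |
|---|---|---|
| $\mathcal R(h)-\widehat{\mathcal R}_{\mathcal S}(h)$ | $\sqrt{\dfrac{nK}{\alpha m}}$ | $\sqrt{\dfrac{K}{\alpha m}}$ |
| $\mathcal R(Q)-\widehat{\mathcal R}_{\mathcal S}(Q)$ | $\sqrt{\dfrac{nK}{\alpha m}}$ | $\sqrt{\dfrac{K}{\alpha m}}+\min\Big\{\sqrt{\dfrac nm},\sqrt{\dfrac K{\alpha n}}\Big\}$ |

We prove matching lower bounds for both rows. In particular, the randomized predictor generalizes however fine the partition is. The hardest partitions have about $\sqrt{Km/\alpha}$ subgroups, and for them the rate is $m^{-1/4}$.

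**Organization of the paper.** Section 2 fixes the setting and reviews earlier bounds. Section 3 introduces the parameters of $E$ that we use. The upper bounds are in Section 4 and their optimality is established in Section 5. The appendices contain the complete proofs.

## 2 PRELIMINARIES

### 2.1 Additional Notations

We condition on the subgroup of each example. The $m=\sum_am_a$ examples are then independent, and those in $\mathcal S_a$ have law $D_{|a}$. Our upper bounds therefore also hold for $\mathcal S\sim D^m$, given that every subgroup is represented, and $E$ may depend on the sizes $m_a$.

We assume that $n\ge2$, that all suprema are measurable, and, without loss of generality, that $E$ is closed and convex. For $x\in\mathbb R^n$ we write
$$\mathcal R[x]=\max_{\rho\in E}\langle\rho,x\rangle .$$
This function is monotone, convex and positively homogeneous, and it commutes with adding a constant. Let $L(h)$ and $\hat L(h)$ be the vectors of subgroup risks, and let $L(Q)$ and $\hat L(Q)$ be their means under $Q$. Then $\mathcal R(Q)=\mathcal R[L(Q)]$ and $\widehat{\mathcal R}_{\mathcal S}(Q)=\mathcal R[\hat L(Q)]$.

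The prior $P$ on $\mathcal H$ is chosen independently of the data, and $Q_{\mathcal S}\ll P$ is the posterior returned by a fixed algorithm. We write $\mathrm{kl}^+(a\|b)$ for the binary KL divergence $\mathrm{kl}(a\|b)$ if $a\le b$, and for $0$ otherwise.

### 2.2 Constrained $f$-Entropic Risk Measures in a Nutshell

Fix a reference distribution $\pi$ with all $\pi_a>0$, a convex function $f$ with $f(1)=0$, a radius $\beta\ge0$ and a level $\alpha\in(0,1]$. The constrained $f$-entropic risk measure of Atbir et al. corresponds to
$$E=\Big\{\rho\ \Big|\ \sum_a\pi_af(\rho_a/\pi_a)\le\beta,\quad \rho_a\le\pi_a/\alpha\ \text{ for all }a\Big\}.\tag{1}$$
The first constraint alone gives the $f$-entropic risk measures of Ahmadi-Javid (2012). The second alone gives the Conditional Value at Risk (CVaR), whose set we denote by $E_\alpha$.

We call $E$ *symmetric* if it is invariant under permutations of the subgroups. All the sets above are symmetric when $\pi$ is uniform.

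### 2.3 Related Work

Our starting point is the following result.

**Theorem 1 (Atbir et al., 2026, Theorem 2, disintegrated part).** *Let $E$ be as in (1). Let $\varphi\ge0$ be jointly convex and non-increasing in its first argument, and let $\lambda_a>0$. With probability at least $1-\delta$ over $\mathcal S$ and $h\sim Q_{\mathcal S}$,*
$$\varphi\big(\widehat{\mathcal R}_{\mathcal S}(h),\mathcal R(h)\big)\le\sum_a\frac{\pi_a}{\alpha\lambda_a}\Big[\ln^+\frac{dQ_{\mathcal S}}{dP}(h)+\ln\Big(\frac n\delta\,\mathbb E_{\mathcal S}\mathbb E_{h'\sim P}\,e^{\lambda_a\varphi(\hat L_a(h'),L_a(h'))}\Big)\Big].$$

With $\varphi=\mathrm{kl}^+$ and $\lambda_a=m_a$, they deduce
$$\mathrm{kl}^+\big(\widehat{\mathcal R}_{\mathcal S}(h)\big\|\mathcal R(h)\big)\le\sum_a\frac{\pi_a}{\alpha m_a}\Big[\ln^+\frac{dQ_{\mathcal S}}{dP}(h)+\ln\frac{2n\sqrt{m_a}}\delta\Big].\tag{2}$$

The classical part of their theorem has $\mathrm{KL}(Q\|P)$ in place of the log-density, and it has $\varphi\big(\widehat{\mathcal R}_{\mathcal S}(Q),\mathbb E_{h\sim Q}\mathcal R(h)\big)$ on the left. This part needs a correction.

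**Proposition 1.** *The classical inequality is false with this left-hand side.*

*Proof.* Let the subgroups be two classes, with $\pi$ uniform and $E=E_{1/2}$. Let $Q=P$ be uniform on the two constant classifiers, and use the 0-1 loss. Then $\hat L_a(h)=L_a(h)$, $\mathbb E_Q\mathcal R(h)=1$ and $\widehat{\mathcal R}_{\mathcal S}(Q)=1/2$. For $\varphi(a,b)=2(b-a)_+^2$ and $\lambda_a=\lambda$, the inequality reads $1/2\le2\ln(2/\delta)/\lambda$, which fails for large $\lambda$. ∎

The cause is that the maximizing $\rho$ depends on $h$. Their argument is valid with $\varphi\big(\widehat{\mathcal R}_{\mathcal S}(Q),\mathcal R(Q)\big)$ on the left, and we compare with that version.

The CVaR over subgroups was proposed as a fairness objective by Williamson and Menon (2019). Guarantees for subgroup criteria are commonly obtained by a union bound over the subgroups (e.g., Diana et al., 2021; Bastian et al., 2026).

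In multi-task learning, Zakerinia and Lampert (2025) bound the whole sum $\sum_am_a\mathrm{kl}(\hat L_a\|L_a)$ with a single complexity term. For $\pi_a=m_a/m$, their argument and Jensen's inequality give
$$\mathrm{kl}^+\big(\widehat{\mathcal R}_{\mathcal S}(Q)\big\|\mathcal R(Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)+\sum_a\ln(2\sqrt{m_a})}{\alpha m}.\tag{3}$$
This is the strongest consequence of earlier work that we know of. It still leaves a gap of order at least $\sqrt{n/(\alpha m)}$.

Risk measures of the loss of individual examples are studied by Mhammedi et al. (2020), by Lee et al. (2020), and in Theorem 3 of Atbir et al. That setting has a different true risk, and we do not treat it. From Mhammedi et al. we take the idea of fixing the weights that are optimal for the true risk.

## 3 FOUR PARAMETERS OF A RISK MEASURE

**Definition 1.** Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_a$ the average of $m_a$ independent uniform signs. We set
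$$N=\Big\lfloor\min_{\rho\in E}\min_a\frac{m_a}{\rho_a}\Big\rfloor,\qquad V=\max_{\rho\in E}\sum_a\frac{\rho_a^2}{m_a},\qquad H=\max_{\rho\in E}\mathrm{KL}(\rho\|\pi),\qquad W=\mathbb E\,\mathcal R[\xi].$$

Thus no example can receive a weight above $1/N$, and $V$ controls the variance of a reweighted mean. The parameters $H$ and $W$ measure the size of $E$. For the set (1) we have
$$N\ge\Big\lfloor\alpha\min_a\frac{m_a}{\pi_a}\Big\rfloor,\qquad V\le\max_a\frac{\pi_a}{\alpha m_a},\qquad H\le\ln\frac1\alpha .$$
For every $E$, the Cauchy–Schwarz inequality and Lemma 3 in Appendix A give
$$W\le\min\Big\{\sqrt{nV},\ \sqrt{2H/\min\nolimits_am_a}\Big\}.\tag{4}$$

Unlike the right-hand side of Theorem 1, these parameters also reflect $f$ and $\beta$. For example, take $f(t)=(t-1)^2$ and $\pi_a=m_a/m$. Then $mV$ and $e^H$ are both at most $\min\{1/\alpha,1+\beta\}$, so they stay bounded as $\alpha\to0$.

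## 4 PAC-BAYESIAN BOUNDS

### 4.1 When the Weights Are Chosen for Each Hypothesis

**Theorem 2.** *For any $D$, $P$, $\ell$ and $E$, any $\lambda>0$, any $\delta\in(0,1]$, and any jointly convex $\varphi:[0,1]^2\to[0,\infty]$ that is non-increasing in its first argument, let*
$$\mathcal I=\mathbb E_{h\sim P}\ \mathbb E_{B\sim\mathrm{Bin}(N,\mathcal R(h))}\ e^{\lambda\varphi(B/N,\,\mathcal R(h))}.$$

***Classical PAC-Bayes.*** *With probability at least $1-\delta$, for all $Q$,*
$$\varphi\Big(\mathbb E_{h\sim Q}\widehat{\mathcal R}_{\mathcal S}(h),\ \mathbb E_{h\sim Q}\mathcal R(h)\Big)\le\frac1\lambda\Big[\mathrm{KL}(Q\|P)+\ln\frac{\mathcal I}\delta\Big].$$

***Disintegrated PAC-Bayes.*** *With probability at least $1-\delta$ over $\mathcal S$ and $h\sim Q_{\mathcal S}$,*
$$\varphi\big(\widehat{\mathcal R}_{\mathcal S}(h),\mathcal R(h)\big)\le\frac1\lambda\Big[\ln\frac{dQ_{\mathcal S}}{dP}(h)+\ln\frac{\mathcal I}\delta\Big].$$

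*Proof idea* (complete proof in Appendix B). The weights attaining $\mathcal R(h)$ do not depend on the sample, and they give a lower bound on $\widehat{\mathcal R}_{\mathcal S}(h)$. We show that the resulting weighted mean is dominated in convex order by the mean of $N$ i.i.d. Bernoulli variables.

The moment $\mathcal I$ is that of an ordinary classification problem with $N$ examples. Known estimates of it therefore apply without change.

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$ over $\mathcal S$ and $h\sim Q_{\mathcal S}$:*
$$\mathrm{kl}^+\big(\widehat{\mathcal R}_{\mathcal S}(h)\big\|\mathcal R(h)\big)\le\frac1N\Big[\ln\frac{dQ_{\mathcal S}}{dP}(h)+\ln\frac{2\sqrt N}\delta\Big],\tag{5}$$
$$\big(\mathcal R(h)-\widehat{\mathcal R}_{\mathcal S}(h)\big)_+^2\le V\Big[\ln\frac{dQ_{\mathcal S}}{dP}(h)+\ln\frac2\delta\Big].\tag{6}$$
*The classical versions also hold, with both risks averaged over $Q$ and with $\mathrm{KL}(Q\|P)$ in place of the log-density.*

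**Comparison with Theorem 1.** In (2), the complexity is multiplied by the sum of the numbers $\pi_a/(\alpha m_a)$. In (5), up to the rounding of $N$, it is multiplied by at most their maximum. When $\pi$ is the class ratio, as in the main experiments of Atbir et al., the coefficient $n/(\alpha m)$ becomes at most $1/\lfloor\alpha m\rfloor$, however small the rarest class is. The bound involves the same empirical quantities as (2), so it can serve as the objective of their self-bounding algorithm.

### 4.2 When the Weights Are Chosen for the Randomized Predictor

Theorem 2 certifies $\mathcal R(Q)\le\mathbb E_Q\mathcal R(h)$ through $\mathbb E_Q\widehat{\mathcal R}_{\mathcal S}(h)$. As the example in Proposition 1 shows, this can lose the whole benefit of randomization. The next theorem uses the smaller quantity $\widehat{\mathcal R}_{\mathcal S}(Q)$.

**Theorem 3.** *For any $D$, $P$, $\ell$ and $E$, and any $\delta\in(0,1]$, write $\kappa=\mathrm{KL}(Q\|P)+\ln(4/\delta)$. Each of the following holds with probability at least $1-\delta$, for all $Q$ simultaneously.*

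***Few subgroups.***
$$\mathcal R(Q)\le\widehat{\mathcal R}_{\mathcal S}(Q)+W+2\sqrt{V\kappa}.\tag{7}$$

***Any number of subgroups.***
$$\mathcal R(Q)\le\widehat{\mathcal R}_{\mathcal S}(Q)+\Big(8HV\big[\mathrm{KL}(Q\|P)+\ln2\big]\Big)^{1/4}+\sqrt{V\kappa}.\tag{8}$$

***Many subgroups.*** *If $\pi$ is uniform and $E\subseteq E_\alpha$ is symmetric, then, with $C$ an absolute constant,*
$$\mathcal R(Q)\le\widehat{\mathcal R}_{\mathcal S}(Q)+\min\Big\{\frac3\alpha,\ \frac{C\ln^2n}{\sqrt\alpha}\Big\}\sqrt{\frac\kappa n}.\tag{9}$$

*Proof idea* (complete proof in Appendix C). Inequality (7) follows from concentration for convex functions. For (8), we replace $Q$ by the average of several draws from $Q$, as in the margin bounds of Schapire et al. (1998) and Langford et al. (2001), and treat this average as one hypothesis. For (9), we treat each subgroup as one observation and use either contraction or chaining over the number of draws.

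**Comparison with (3).** For $\pi_a=m_a/m$, the leading term of (8) has order $\big(\kappa\ln(1/\alpha)/(\alpha m)\big)^{1/4}$. It tends to zero even when $n$ is proportional to $m$, whereas the right-hand sides of (2) and (3) do not. For subgroups of equal size, (7) and (4) replace the overhead $\sqrt{n/(\alpha m)}$ by $\sqrt{2n\ln(1/\alpha)/m}$. The kl form (3) can still be preferable when both $n$ and the empirical risk are small.

## 5 OPTIMALITY OF THE BOUNDS

We first show that the sample size $N$ in (5) cannot be increased.

**Proposition 2.** *Let $E=E_\alpha$ with $\pi_a=m_a/m$, and suppose that some set $I$ of subgroups contains exactly $\alpha m$ examples, so that $N=\alpha m$. For every integer $M\ge1$ and every $\delta<1/2$, there are a problem and an algorithm with $\frac{dQ_{\mathcal S}}{dP}(h)=M$ such that, with probability greater than $\delta$,*
$$\mathrm{kl}^+\big(\widehat{\mathcal R}_{\mathcal S}(h)\big\|\mathcal R(h)\big)=\frac1N\Big[\ln M+\ln\frac1{2\delta}\Big].$$

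*Proof.* Let $P$ be uniform on $M$ hypotheses whose losses vanish outside $I$. On an example from $I$, let their losses be independent Bernoulli$(p)$ variables, where $(1-p)^N=2\delta/M$. Then $\mathcal R(h)=p$ for all $h$. With probability at least $1-e^{-2\delta}>\delta$, some hypothesis has zero empirical risk. Let $Q_{\mathcal S}$ be the Dirac mass at an empirical minimizer, and note that $\mathrm{kl}(0\|p)=-\ln(1-p)$. ∎

We now turn to the randomized predictor. For the rest of this section, $\pi$ is uniform, $E$ is symmetric, and $m_a=k$ for all $a$, so that $m=nk$.

**Definition 2.** For $K\ge1$, the *optimal gap* $\Gamma$ is the infimum of the numbers $\varepsilon$ with the following property. For all $D$, $\mathcal H$, $\ell$ and $P$, with probability at least $1-\delta$, every $Q$ with $\mathrm{KL}(Q\|P)\le K$ satisfies $\mathcal R(Q)\le\widehat{\mathcal R}_{\mathcal S}(Q)+\varepsilon$.

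We fix $\delta\in(0,\delta_0]$, where $\delta_0>0$ is an absolute constant specified in Appendix D. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $\delta$.

Two sequences describe the risk measure:
$$\gamma_r=\max_{\rho\in E,\ |I|=r}\rho(I),\qquad \Delta_r=\max_{\substack{\rho\in E,\ |I|=|I'|=r\\ I\cap I'=\emptyset}}\big[\rho(I)-\rho(I')\big].$$

**Theorem 4.** *For any symmetric $E$, and any $n\ge2$, $k\ge1$ and $K\ge1$, let*
$$\Psi=\max_{1\le r\le n}\gamma_r\min\Big\{1,\sqrt{\frac K{rk}}\Big\}+\max_{1\le r\le n/2}\Delta_r\min\Big\{\frac1{\sqrt k},\sqrt{\frac Kr}\Big\}.$$
*Then $\Psi\lesssim\Gamma\lesssim\Psi\ln^3n$.*

*Proof idea* (complete proof in Appendix D). The first term is ordinary overfitting on $r$ subgroups. For the second, the posterior cancels the sampling noise of $2r$ subgroups. Their empirical risks then become equal, while their true risks spread out. The upper bound follows by writing $\mathcal R$ in terms of CVaRs and applying the estimates behind Theorem 3 at every level.

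The constants do not depend on $E$. The theorem therefore covers all $f$, $\beta$ and $\alpha$, as well as the unconstrained $f$-entropic risk measures. In two cases we obtain the rate with no logarithmic loss.

**Corollary 2.**

*(i) Let $E$ be as in (1), with $\alpha<1$, $\beta>0$ and $f$ finite near $1$. With constants depending on $f,\beta,\alpha,\delta$,*
$$\Gamma\asymp\min\Big\{1,\ \sqrt{\frac Km}+\min\Big\{\sqrt{\frac nm},\sqrt{\frac Kn}\Big\}\Big\}.$$

*(ii) Let $E=E_\alpha$, with $\alpha\le1/2$ and $\alpha n$ an integer. Set $n_*=\sqrt{Km/(\alpha\ln(1/\alpha))}$ and assume that $K\ln(1/\alpha)\le\alpha m$. With constants depending only on $\delta$,*
$$\Gamma\asymp\sqrt{\frac K{\alpha m}}+\sqrt{\frac{n\ln(1/\alpha)}m}\qquad\text{for }n\le2n_*.$$
*In particular, $\Gamma\asymp\big(K\ln(1/\alpha)/(\alpha m)\big)^{1/4}$ for $n_*/2\le n\le2n_*$.*

Part (i) exhibits three regimes. Up to $n\approx K$, the subgroups do not affect the rate. The gap then grows to $(K/m)^{1/4}$ at $n\approx\sqrt{Km}$. After that it decreases, and it returns to $\sqrt{K/m}$ at $n\approx m$.

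Part (ii) shows that, among CVaR bounds that do not involve $n$, inequality (8) is optimal in $K$, $m$ and $\alpha$, including the factor $\ln(1/\alpha)$.

## 6 CONCLUSION

The number of subgroups does not enter the optimal bound for a single hypothesis. For the randomized predictor it does, through a term that peaks at a fourth-root rate. We have identified this term for every $f$-entropic risk measure on subgroups of equal size.

We do not know how much of the factor $\ln^3n$ in Theorem 4 is necessary. Our lower bounds for $\mathcal R(Q)$ also assume equal sizes, although Theorem 3 does not.

## A STANDARD TOOLS

The first lemma is the usual combination of Markov's inequality with a change of measure.

**Lemma 1 (Germain et al., 2009; Rivasplata et al., 2020).** *Suppose that $\mathbb E_{h\sim P}\mathbb E_{\mathcal S}\,e^{Z(h,\mathcal S)}\le M$. With probability at least $1-\delta$, we have $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln(M/\delta)$ for all $Q$. With probability at least $1-\delta$ over $\mathcal S$ and $h\sim Q_{\mathcal S}$, we have $Z\le\ln\frac{dQ_{\mathcal S}}{dP}(h)+\ln(M/\delta)$.*

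**Lemma 2.** *Suppose that $\mathbb P_{\mathcal S}[Z(h,\mathcal S)>t]\le e^{-2t^2/v}$ for all $h$ and all $t>0$. Then $\mathbb E_{\mathcal S}\,e^{Z_+^2/v}\le2$. Moreover, with probability at least $1-\delta$, for all $Q$,*
$$\mathbb E_QZ\le\sqrt{v\,[\mathrm{KL}(Q\|P)+\ln(2/\delta)]}.$$

*Proof.* The moment is at most $1+\int_0^\infty e^ue^{-2u}\,du=2$. Apply Lemma 1 and Jensen's inequality. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be random variables, possibly dependent, with $\mathbb Ee^{\lambda Z_a}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$. Then $\mathbb E\,\mathcal R[Z]\le\sigma\sqrt{2H}$.*

*Proof.* The Donsker–Varadhan inequality gives $\lambda\mathcal R[Z]\le H+\ln\sum_a\pi_ae^{\lambda Z_a}$. By Jensen's inequality, $\mathbb E\,\mathcal R[Z]\le H/\lambda+\lambda\sigma^2/2$. Optimize over $\lambda$. ∎

## B PROOF OF THEOREM 2 AND COROLLARY 1

We use Theorem 3 of Hoeffding (1956): if $Y$ is a sum of $N$ independent Bernoulli variables with $\mathbb EY=Np$, then $\mathbb E\psi(Y)\le\mathbb E\psi(\mathrm{Bin}(N,p))$ for every convex $\psi$.

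We extend it to weighted sums. The proof uses a determinantal sample with prescribed inclusion probabilities (Loonis and Mary, 2015), together with the Bernoulli decomposition of determinantal counts (Hough et al., 2006).

**Lemma 4.** *Let $X_1,\dots,X_m\in[0,1]$ be independent, with means $p_i$. Let $c_i\in[0,1]$ have integer sum $N\ge1$, and put $p=\frac1N\sum_ic_ip_i$. For every convex $\psi:[0,N]\to[0,\infty]$,*
$$\mathbb E\,\psi\Big(\sum_ic_iX_i\Big)\le\mathbb E\,\psi(\mathrm{Bin}(N,p)).$$

*Proof.* If $p\in\{0,1\}$, both variables equal $Np$ almost surely. Otherwise the binomial law has full support, so we may assume that $\psi$ is finite.

The vector $c$ is majorized by the vector with $N$ ones and $m-N$ zeros. By the Schur–Horn theorem (Horn, 1954), it is the diagonal of an orthogonal projection of rank $N$. Hence there is an $m\times N$ matrix $U$ with $U^\top U=I_N$ whose rows satisfy $\|u_i\|^2=c_i$. The Cauchy–Binet formula gives
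$$\sum_{|J|=N}\det(U_J)^2\prod_{i\in J}z_i=\det\big(U^\top\mathrm{diag}(z)U\big),\tag{10}$$
where $U_J$ consists of the rows indexed by $J$.

Taking $z=(1,\dots,1)$ shows that the numbers $\det(U_J)^2$ form a probability distribution. Draw $J$ from it. Taking $z_i=0$ and all other entries equal to $1$ gives $\mathbb P[i\notin J]=\det(I_N-u_iu_i^\top)=1-c_i$.

Given $X$, draw independent $B_i\sim\mathrm{Bernoulli}(X_i)$, with $(X,B)$ independent of $J$. Put $Y=\sum_{i\in J}B_i$. Then $\mathbb E[Y\mid X]=\sum_ic_iX_i$, so Jensen's inequality gives $\mathbb E\psi(\sum_ic_iX_i)\le\mathbb E\psi(Y)$.

The $B_i$ are independent Bernoulli$(p_i)$ variables. By (10),
$$\mathbb Ez^Y=\det\big(I_N+(z-1)U^\top\mathrm{diag}(p_i)U\big)=\prod_{j=1}^N(1-q_j+q_jz),$$
where the $q_j$ are the eigenvalues of $U^\top\mathrm{diag}(p_i)U$. They lie in $[0,1]$, and their sum is $\sum_ic_ip_i=Np$. So $Y$ is distributed as a sum of $N$ independent Bernoulli variables with total mean $Np$, and Hoeffding's theorem applies. ∎

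**Proof of Theorem 2.** Fix $h$, and let $\rho\in E$ attain $\mathcal R(h)$. This $\rho$ does not depend on $\mathcal S$. For an example $i$ in subgroup $a$, let $X_i$ be its loss and let $c_i=N\rho_a/m_a$.

By Definition 1, $c_i\le1$ and $\sum_ic_i=N$. We also have $p=\mathcal R(h)$ and
$$\widehat{\mathcal R}_{\mathcal S}(h)\ge\langle\rho,\hat L(h)\rangle=\frac1N\sum_ic_iX_i .$$
The function $\psi(t)=e^{\lambda\varphi(t/N,\mathcal R(h))}$ is convex and non-increasing. Applying Lemma 4 and integrating over $P$ gives
$$\mathbb E_{h\sim P}\mathbb E_{\mathcal S}\,e^{\lambda\varphi(\widehat{\mathcal R}_{\mathcal S}(h),\mathcal R(h))}\le\mathcal I.$$
Both claims follow from Lemma 1, using the joint convexity of $\varphi$ for the classical one. ∎

**Proof of Corollary 1.** We have $\mathrm{kl}^+(a\|b)=\sup_{t\ge0}\{-ta-\ln(1-b+be^{-t})\}$, so $\mathrm{kl}^+$ is jointly convex and non-increasing in $a$. For $B\sim\mathrm{Bin}(N,p)$, we have $\mathbb Ee^{N\mathrm{kl}(B/N\|p)}\le2\sqrt N$ (Maurer, 2004; see Germain et al., 2015, for small $N$). Theorem 2 with $\lambda=N$ gives (5).

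With $\rho$ as above, $\mathcal R(h)-\widehat{\mathcal R}_{\mathcal S}(h)\le\langle\rho,L(h)-\hat L(h)\rangle$. Hoeffding's inequality therefore gives
$$\mathbb P\big[\mathcal R(h)-\widehat{\mathcal R}_{\mathcal S}(h)>t\big]\le e^{-2t^2/V}.\tag{11}$$
Lemmas 1 and 2 yield (6) and its classical version. ∎

## C PROOF OF THEOREM 3

Throughout, $x=L(Q)$, $y=\hat L(Q)$ and $\mathrm{KL}=\mathrm{KL}(Q\|P)$, which we may assume is finite.

### C.1 Proof of (7)

Let $F_h=\mathcal R[L(h)-\hat L(h)]$. By subadditivity and convexity, $\mathcal R[x]-\mathcal R[y]\le\mathbb E_QF_h$.

Let $X_i$ be the losses of $h$, let $X_i'$ be independent copies, and let $\epsilon_i$ be uniform signs. Symmetrization gives
$$\mathbb E_{\mathcal S}F_h\le\mathbb E\,\mathcal R\Big[\Big(\frac1{m_a}\sum_{i\in\mathcal S_a}\epsilon_i(X_i'-X_i)\Big)_a\Big]\le W.$$
For the last step, the expectation over $\epsilon$ is a convex function of $X'-X\in[-1,1]^m$, and it equals $W$ at every vertex of the cube.

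A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). As a function of the losses, $F_h$ is convex and $\sqrt V$-Lipschitz. Lemma 2 with $Z=F_h-W$ and $v=4V$ proves (7). ∎

### C.2 Proof of (8)

Regard $\mathbf h=(h_1,\dots,h_T)$ as one hypothesis whose loss is the average of the $T$ losses. Inequality (11) applies to it. Use Lemma 2 with the prior $P^{\otimes T}$ and confidence parameter $\delta2^{-T}$, and take a union bound over $T\ge1$.

Write $K'=\mathrm{KL}+\ln2$. With probability at least $1-\delta$, for all $T$ and $Q$,
$$\mathbb E_{Q^{\otimes T}}\mathcal R[L(\mathbf h)]\le\mathbb E_{Q^{\otimes T}}\mathcal R[\hat L(\mathbf h)]+\sqrt{V\,[TK'+\ln(2/\delta)]}.$$
By Jensen's inequality, the left-hand side is at least $\mathcal R[x]$.

For fixed $\mathcal S$, Hoeffding's lemma shows that the coordinates of $\hat L(\mathbf h)-y$ satisfy the hypothesis of Lemma 3 under $Q^{\otimes T}$, with $\sigma^2=1/(4T)$. Since $\mathcal R[\hat L(\mathbf h)]\le\mathcal R[y]+\mathcal R[\hat L(\mathbf h)-y]$, we obtain
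$$\mathcal R[x]-\mathcal R[y]\le\sqrt{\frac H{2T}}+\sqrt{V\,[TK'+\ln(2/\delta)]}.$$

Take $T=\lfloor T_0\rfloor+1$, where $T_0=\sqrt{H/(2VK')}$. The first term is at most $(HVK'/2)^{1/4}$. The second is at most $\sqrt{VT_0K'}+\sqrt{V\kappa}=(HVK'/2)^{1/4}+\sqrt{V\kappa}$. Adding them gives (8). ∎

### C.3 Proof of (9)

Write $z_{(1)}\ge\dots\ge z_{(n)}$ for the ordered entries of a vector $z$, and let
$$\mathrm{top}_s(z)=\sum_{j\le s}z_{(j)}=\min_t\Big\{st+\sum_a(z_a-t)_+\Big\}.\tag{12}$$
The minimum is attained at $t=z_{(s)}$. Put $G_s=\mathrm{top}_s(x)-\mathrm{top}_s(y)$.

Let $E$ be symmetric, let $\rho\in E$ attain $\mathcal R[x]$, and let $d_s=\rho_{(s)}-\rho_{(s+1)}\ge0$, with $\rho_{(n+1)}=0$. The rearrangement inequality gives $\mathcal R[x]\le\sum_sd_s\mathrm{top}_s(x)$. Symmetry gives $\mathcal R[y]\ge\sum_sd_s\mathrm{top}_s(y)$. Hence
$$\mathcal R[x]-\mathcal R[y]\le\sum_{s=1}^nd_sG_s,\qquad\sum_sd_s=\rho_{(1)},\qquad\sum_ss\,d_s=1.\tag{13}$$

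If $E\subseteq E_\alpha$, then $\sum_sd_s\le1/(\alpha n)$, and $\sum_sd_s\sqrt s\le(\alpha n)^{-1/2}$ by the Cauchy–Schwarz inequality. So (9) follows from the next two lemmas. No union bound is needed, because which of the two is better does not depend on the sample.

**Lemma 5.** *With probability at least $1-\delta$, we have $G_s\le3\sqrt{n\kappa}$ for all $Q$ and $s$.*

*Proof.* We use contraction as in Lee et al. (2020), and bound the Rademacher complexity of a KL ball as in Kakade et al. (2008). For an integer $K\ge1$, let
$$\Phi_K=\sup_{\mathrm{KL}(Q\|P)\le K,\ t\in[0,1]}\ \sum_a\Big[\mathbb E(\hat L_a'(Q)-t)_+-(\hat L_a(Q)-t)_+\Big],$$
where $\hat L'$ is computed on an independent copy of $\mathcal S$.

The subsamples $\mathcal S_a$ are independent. Symmetrization and the contraction principle for the $1$-Lipschitz map $(\cdot)_+$ (Ledoux and Talagrand, 1991) give
$$\mathbb E\Phi_K\le2\,\mathbb E\sup_{Q,t}\sum_a\epsilon_a(\hat L_a(Q)-t)\le2\,\mathbb E\sup_Q\sum_a\epsilon_a\big(\hat L_a(Q)-\tfrac12\big)+\sqrt n.$$
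By the Donsker–Varadhan inequality and Hoeffding's lemma, the last expectation is at most $\inf_{\lambda>0}(K/\lambda+\lambda n/8)=\sqrt{nK/2}$.

Changing one subsample changes $\Phi_K$ by at most $1$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, for all $K$,
$$\Phi_K\le\sqrt{2nK}+\sqrt n+\sqrt{\tfrac n2\ln(2^K/\delta)}.$$
Take $K=\lfloor\mathrm{KL}\rfloor+1$. Then $K\le\kappa$, $\ln(2^K/\delta)\le\kappa$ and $\kappa\ge\ln4$, so $\Phi_K\le3\sqrt{n\kappa}$.

Jensen's inequality gives $\sum_a(x_a-t)_+\le\sum_a(y_a-t)_++\Phi_K$ for all $t\in[0,1]$. Take $t=y_{(s)}$ and use (12). ∎

**Lemma 6.** *With probability at least $1-\delta$, we have $G_s\le C\ln^2(n)\sqrt{s\kappa}$ for all $Q$ and $s$, where $C$ is an absolute constant.*

*Proof.* We combine PAC-Bayesian chaining (Audibert and Bousquet, 2007) with an empirical second-moment inequality of the kind used by Mhammedi et al. (2019).

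*Step 1: the chain.* Let $\Lambda=2\ln n$, $b_j=\sqrt{\Lambda/2^j}$ and $J_0=\lfloor\log_2n\rfloor$. For hypotheses $h_1,\dots,h_n$, a threshold $t\in\{0,\frac1n,\dots,1\}$ and $0\le j\le J_0$, define
$$Y_{a,j}=2^{-j}\sum_{i\le2^j}\hat L_a(h_i),\qquad F_{a,j}=(Y_{a,j}-t-b_j)_+.$$
Since $b_0\ge1$, we have $F_{a,0}=0$. For $j\ge1$, let $X_{a,j}$ be $F_{a,j}-F_{a,j-1}$ clipped to $[-3b_j,3b_j]$. Note that $|X_{a,j}|\le1$.

Fix any sample and any $Q$, and let $\mathbb E_Q$ denote expectation over independent $h_i\sim Q$. For each $a$, Hoeffding's inequality shows that $|Y_{a,j}-y_a|\le b_j$ for all $j\le J_0$, except with probability at most $2J_0n^{-4}$. On this event,
$$(y_a-t-2b_j)_+\le F_{a,j}\le(y_a-t)_+.$$
The increments are then at most $2b_{j-1}\le3b_j$ in absolute value, so no clipping occurs. They vanish if $y_a\le t$.

Since $2J_0(J_0+1)n^{-4}\le1/n$, we obtain, for $1\le j,J\le J_0$,
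$$(y_a-t-2b_J)_+-\frac1n\le\mathbb E_Q\sum_{i=1}^JX_{a,i}\le(y_a-t)_++\frac1n,\tag{14}$$
$$\mathbb E_QX_{a,j}^2\le9b_j^2\Big(\mathbf 1\{y_a>t\}+\frac1n\Big).\tag{15}$$

Let $\mu_{a,j}$ be the mean of $X_{a,j}$ over the sample, with the hypotheses fixed. Apply the left side of (14) to an independent sample, with $Q$ fixed, and use Jensen's inequality. This gives
$$\mathbb E_Q\sum_{j=1}^J\mu_{a,j}\ge(x_a-t-2b_J)_+-\frac1n.\tag{16}$$

*Step 2: one level.* Consider positive integers $j,s,K$ with $2^jK\le s\le n$, and put $\lambda=\frac{2^j}6\sqrt{K/(\Lambda s)}$. Then $|\lambda X_{a,j}|\le3\lambda b_j\le1/2$. For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$. By independence of the subgroups,
$$\mathbb E_{\mathcal S}\exp\Big(\lambda\sum_a(\mu_{a,j}-X_{a,j})-\lambda^2\sum_aX_{a,j}^2\Big)\le\prod_ae^{\lambda\mu_{a,j}}(1-\lambda\mu_{a,j})\le1.$$
The variables $X_{a,j}$ involve only $2^j$ hypotheses. Apply Lemma 1 with the prior $P^{\otimes2^j}$, and take a union bound over the at most $n^5$ quadruples $(t,j,s,K)$. With probability at least $1-\delta$, for all quadruples and all $Q$,
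$$\mathbb E_Q\sum_a(\mu_{a,j}-X_{a,j})\le\lambda\,\mathbb E_Q\sum_aX_{a,j}^2+\frac{2^j\mathrm{KL}+\ln(n^5/\delta)}\lambda.\tag{17}$$

*Step 3: summing the levels.* Fix $Q$ and $s$, and let $K=\lceil\mathrm{KL}+\ln(n^5/\delta)\rceil$. If $s<2K$, then $G_s\le s\le\sqrt{2Ks}$.

Otherwise, let $J=\lfloor\log_2(s/K)\rfloor\ge1$, and let $t$ be the smallest grid point with $t\ge y_{(s)}$. At most $s-1$ entries of $y$ exceed $t$, so (15) gives $\mathbb E_Q\sum_aX_{a,j}^2\le9\Lambda s/2^j$. For each $j\le J$, the right-hand side of (17) is therefore at most $(\frac32+6)\sqrt{\Lambda Ks}$. Summing over $j$ and using (14) and (16), we get
$$\sum_a(x_a-t-2b_J)_+\le\sum_a(y_a-t)_++2+8J\sqrt{\Lambda Ks}.$$
We also have $st+\sum_a(y_a-t)_+\le\mathrm{top}_s(y)+1$ and $2sb_J\le3\sqrt{\Lambda Ks}$. Using (12) for $x$ at the threshold $t+2b_J$ gives
$$G_s\le3+(8J+3)\sqrt{\Lambda Ks}.$$
In both cases the claim follows, because $J\le\log_2n$ and $K\le\kappa+5\ln n$. ∎

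## D PROOF OF THEOREM 4 AND COROLLARY 2

### D.1 The Upper Bound in Theorem 4

Let
$$A_s=\min\{s,\sqrt{Ks/k}\},\qquad B_s=\min\{s/\sqrt k,\sqrt{Ks}\}.$$
Both are nondecreasing and concave in $s$, and vanish at $s=0$.

For the set $E_{s/n}$, we have $\mathcal R=\mathrm{top}_s/s$, $V\le1/(sk)$ and $W\le\sqrt{2\ln(n/s)/k}$. In particular, $W\le 0$ when $s=n$. Apply (7) to each of these $n$ sets with confidence parameter $\delta/(4n)$, and apply Lemma 6 with $\delta/4$. With probability at least $1-\delta/2$, for all $s$ and all $Q$ with $\mathrm{KL}\le K$,
$$G_s\lesssim\ln^2(n)\min\Big\{s,\ \frac{s\,\mathbf 1\{s<n\}}{\sqrt k}+\sqrt{\frac{Ks}k},\ \sqrt{Ks}\Big\}\le\ln^2(n)\big(A_s+\mathbf 1\{s<n\}B_s\big).$$
With probability at least $1-\delta/2$, the same bounds hold for the gaps $G_s'$ of the loss $1-\ell$. We work on the intersection of the two events.

For $n/2<s<n$, we have $G_s=G_n+G'_{n-s}$ and $A_n+A_{n-s}\le3A_s$. Hence, for every $s$,
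$$G_s\lesssim\ln^2(n)\big(A_s+B_{\min\{s,n-s\}}\big).$$
Insert this in (13) and split the sums into dyadic blocks. For $r=1,2,4,\dots$ with $r\le n$,
$$\sum_{r\le s<2r}d_sA_s\le2A_r\,\rho_{(r)}\le2\gamma_r\frac{A_r}r\le2\Psi .$$
For such $r$ with $r\le n/2$,
$$\sum_{r\le\min\{s,n-s\}<2r}d_sB_{\min\{s,n-s\}}\le2B_r\big(\rho_{(r)}-\rho_{(n-r+1)}\big)\le2\Delta_r\frac{B_r}r\le2\Psi.$$
There are $O(\ln n)$ blocks, so $\Gamma\lesssim\Psi\ln^3n$. ∎

### D.2 The Lower Bound in Theorem 4

We use the inequality $\mathrm{kl}\big(\frac{1+v}2\big\|\frac12\big)\le v^2$, valid for $|v|\le1$.

**The first term.** Fix a set $I$ of $r$ subgroups. Each subgroup in $I$ is uniform on its own $2k$ inputs. All labels are $0$, and the loss is the 0-1 loss. The hypotheses are all binary labelings of these $2kr$ inputs, and they predict $0$ elsewhere. The prior is uniform.

Put $v=\min\{1,\sqrt{K/(rk)}\}$. Let $Q$ be the product distribution that predicts $1$ with probability $(1-v)/2$ on the observed inputs from $I$, and with probability $1/2$ on the unobserved ones. Then $\mathrm{KL}(Q\|P)\le rkv^2\le K$.

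At most half of the inputs of each subgroup in $I$ are observed. Hence $\hat L(Q)=(\frac12-\frac v2)\mathbf 1_I$ and $L(Q)\ge(\frac12-\frac v4)\mathbf 1_I$. Since $\mathcal R[\mathbf 1_I]=\gamma_r$, the gap is at least $\gamma_rv/4$ for every sample.

**A family of problems.** Fix a set $I_0$ of subgroups and $\tau\in(0,1/4]$. An example in subgroup $a$ has input $a$ and a uniform label $z\in\{\pm1\}$. Let $\mathcal H=\{\pm1\}^n$ with the uniform prior, and let the loss be
$$\frac12+\frac{h_a}4-\tau z .$$
For $a\notin I_0$, we replace the label by $z=0$.

For $u\in[-\frac14,\frac14]^n$, let $Q_u$ be the product distribution with $\mathbb Eh_a=4u_a$. With $\xi_a$ the mean label in $\mathcal S_a$ for $a\in I_0$,
$$\mathrm{KL}(Q_u\|P)\le16\|u\|^2,\qquad\mathcal R(Q_u)-\widehat{\mathcal R}_{\mathcal S}(Q_u)=\mathcal R[u]-\mathcal R[u-\tau\xi\mathbf 1_{I_0}].\tag{18}$$

**The second term.** Take $|I_0|=2r$ and $u=\tau\xi\mathbf 1_{I_0}$. The gap in (18) is then $\tau\mathcal R[\xi\mathbf 1_{I_0}]$. Split $I_0$ into $r$ fixed pairs, and let $Z$ be the average of $|\xi_a-\xi_{a'}|$ over these pairs.

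Take $\rho,I,I'$ attaining $\Delta_r$. By averaging over permutations, we may assume that $\rho$ is constant on $I$ and constant on $I'$. Permute $\rho$ so that $I$ consists of the member with the larger $\xi$ in each pair, and $I'$ of the other members. This shows that
$$\mathcal R[\xi\mathbf 1_{I_0}]\ge\frac{\Delta_r}2Z+\frac{\rho(I)+\rho(I')}{2r}\sum_{a\in I_0}\xi_a.$$

The Khintchine inequality (Szarek, 1976) says that a sum of $j$ independent signs has mean absolute value at least $\sqrt{j/2}$. Thus $\mathbb EZ\ge1/\sqrt k$. Also $\mathbb EZ^2\le2/k$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\Big[Z\ge\frac1{2\sqrt k}\Big]\ge\frac18,\qquad\mathbb P\Big[\sum_{a\in I_0}\xi_a^2>\frac{32r}k\Big]\le\frac1{16}.$$
Both events are invariant under $\xi\mapsto-\xi$. So, with probability at least $1/32$, we have simultaneously $Z\ge1/(2\sqrt k)$, $\sum_{I_0}\xi_a^2\le32r/k$ and $\sum_{I_0}\xi_a\ge0$.

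Choose $\tau=\min\{1/4,\sqrt{Kk/(512r)}\}$. On this event, $\mathrm{KL}(Q_u\|P)\le K$ and the gap is at least
$$\frac{\tau\Delta_r}{4\sqrt k}\ge\frac{\Delta_r}{91}\min\Big\{\frac1{\sqrt k},\sqrt{\frac Kr}\Big\}.$$
Taking the best $r$ and the better of the two constructions gives $\Gamma\ge\Psi/182$ for every $\delta<1/32$. ∎

### D.3 Proof of Corollary 2

**Part (i).** The upper bound follows from (4), (7), (9) and $\Gamma\le1$.

For the lower bound, note that $f$ is continuous at $1$. Choose $\eta\in(0,1)$ such that $1+\eta\le1/\alpha$ and $f\le\beta$ on $[1-\eta,1+\eta]$. Every distribution with entries in $[\frac{1-\eta}n,\frac{1+\eta}n]$ belongs to $E$, so $\Delta_{\lfloor n/2\rfloor}\ge2\eta/3$. Also $\gamma_n=1$. Apply Theorem 4 with these two values of $r$.

**Part (ii).** The upper bound follows from (4) and (7). Let $s=\alpha n$. Since $\gamma_s=1$, Theorem 4 gives $\Gamma\gtrsim\min\{1,\sqrt{K/(\alpha m)}\}$.

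Put $\theta=\min\{1,\sqrt{\ln(1/\alpha)/k}\}$. We will show that
$$\Gamma\gtrsim\min\{\theta,\sqrt{K/s}\}.\tag{19}$$
This suffices. Indeed, the assumptions $n\le2n_*$ and $K\ln(1/\alpha)\le\alpha m$ imply $\ln(1/\alpha)/k\le\min\{2,4K/s\}$ and $K/(\alpha m)\le1/\ln2$.

*Step 1: a maximum of sign averages.* Let $d=\lfloor1/\alpha\rfloor\ge2$. We claim that $\mathbb E\max_{a\le d}\xi_a\ge c_1\theta$ for an absolute constant $c_1\in(0,1]$.

Let $q=\min\{k,\lceil\log_{11}d\rceil\}$, and split the $k$ signs into $q$ blocks, each of size at least $k/(2q)$. By the Paley–Zygmund inequality and symmetry, a sum of $j$ signs is at least $\sqrt j/2$ with probability at least $3/32>1/11$. Therefore
$$\mathbb P\big[\xi_a\ge\sqrt{q/(8k)}\big]\ge11^{-q}\ge\frac1{11d}.$$
Consider the event that $\xi_1\le0$ and that one of $\xi_2,\dots,\xi_d$ reaches this level. It gives
$$\mathbb E\max_{a\le d}\xi_a=\mathbb E\Big[\max_{a\le d}\xi_a-\xi_1\Big]\ge\frac{1-e^{-1/22}}2\sqrt{\frac q{8k}}.$$
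The claim follows because $\ln d\ge\frac12\ln(1/\alpha)$.

*Step 2: the posterior.* Use (18), with $I_0$ the set of all subgroups. Form $s$ disjoint blocks of $d$ subgroups, and let $I$ contain one maximizer of $\xi_a$ from each block. Put $M=6/c_1$ and $b=M\theta$. Let $\bar\xi_a$ be $\xi_a$ clipped to $[-b,b]$, and set
$$u_a=\tau(b+\bar\xi_a)\mathbf 1\{a\in I\},\qquad\tau=\min\Big\{\frac14,\ \frac{\min\{1,\sqrt{K/s}\}}{8b}\Big\}.$$
Then $0\le u_a\le2\tau b\le1/4$ and $\mathrm{KL}(Q_u\|P)\le64s\tau^2b^2\le K$.

The uniform distribution on $I$ belongs to $E_\alpha$. Moreover, $u_a-\tau\xi_a\le\tau b+\tau(-\xi_a-b)_+$ for every $a$. So the gap is at least $\tau Y$, where
$$Y=\frac1s\sum_{a\in I}\bar\xi_a-\frac1s\sum_{a=1}^n(-\xi_a-b)_+\ \le\ M\theta .$$

*Step 3: the size of $Y$.* We have $\bar\xi_a\ge\xi_a-(\xi_a-b)_+$. Step 1 and symmetry give
$$\mathbb EY\ge c_1\theta-\frac2\alpha\,\mathbb E(\xi_1-b)_+.$$
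If $\theta=1$, the last term vanishes. Otherwise $k\theta^2=\ln(1/\alpha)$, and Hoeffding's inequality gives
$$\frac2\alpha\,\mathbb E(\xi_1-b)_+\le\frac{2e^{-kb^2/2}}{\alpha kb}=\frac{2\alpha^{M^2/2-1}\theta}{M\ln(1/\alpha)}\le\frac{3\theta}M=\frac{c_1\theta}2.$$
Thus $\mathbb EY\ge c_1\theta/2$. Since $Y\le M\theta$, we get $\mathbb P[Y\ge c_1\theta/4]\ge c_1/(4M)=c_1^2/24$.

On this event the gap is at least $c_1\tau\theta/4\gtrsim\min\{\theta,\sqrt{K/s}\}$. This proves (19) for all $\delta\le\delta_0:=c_1^2/33$. Since $\delta_0<1/32$, the same constant serves in Appendix D.2. ∎
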